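\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\bK}{\mathbf K}
\newcommand{\pto}{\overset{\mathrm p}{\to}}

\title{A Short Proof of Consistency for Interval Estimates of Individual-Level Causal Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of bounds on conditional average treatment effects (CATE) when some confounders are hidden. Kallus, Mao, and Zhou estimate such bounds by optimizing a kernel regression over adversarial weights, and their main theorem says that the result converges to the corresponding population bounds. Their proof uses linear programming duality, in finite and infinite dimensions, and a uniform law of large numbers. We give a one-page proof that needs neither. The error of the optimized estimator is at most the absolute value of one ordinary kernel regression, whose response has conditional mean zero at the point of interest. Chebyshev's inequality then proves the theorem. The argument weakens the bandwidth condition from $nh^{2d}\to\infty$ to $nh^d\to\infty$, replaces two derivatives by continuity, and gives the usual kernel rate under smoothness.
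\end{abstract}

\section{Introduction}

Choosing a treatment for an individual calls for the average effect among people with the same covariates, that is, the CATE. Observational data do not determine this function if treatment also depends on hidden variables. They do confine it to an interval once the strength of that dependence is limited.

Kallus, Mao, and Zhou \cite{kmz} estimate such an interval by maximizing and minimizing a weighted kernel regression over a box of inverse propensity weights. Their main result \cite[Theorem~1]{kmz} is that the endpoints converge in probability to the values of the same optimization problems posed for the population. The apparent obstacle is that the adversary picks $n$ weights after seeing $n$ observations, so the objective need not converge uniformly over the box. They first show, by two Charnes--Cooper transformations and two duality arguments, that optimal weights are monotone in the outcome. They then prove uniform convergence over monotone weights, using McDiarmid's inequality, symmetrization, Massart's lemma, and a Taylor expansion.

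In this paper we avoid the obstacle by centering the outcomes at the population bound. The numerator of the centered objective can be maximized one observation at a time, and its maximum is a sum of i.i.d.\ terms. The denominator only has to be bounded below. Our contributions are these:
\begin{itemize}
\item We bound the estimation error, sample by sample, by a single Nadaraya--Watson average (Proposition~\ref{prop:main}).
\item We deduce the main theorem of \cite{kmz}, under weaker assumptions, from a mean and variance calculation (Theorem~\ref{thm:main}). Appendix~\ref{app:main} contains the entire proof.
\item We obtain from the same argument a convergence rate, the minimax regret guarantee of \cite{kmz}, and the version for a subset of covariates.
\item We make explicit two conditions that \cite{kmz} uses tacitly, one on the sign of the kernel and one on the covariate distribution. We show that the first cannot be dropped and find the weakest form of the second.
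\end{itemize}

\section{Related work}

\textbf{Sensitivity analysis and bounds on CATE.} The sensitivity model is due to Tan \cite{tan}. Normalized weighted means are optimized over boxes of weights in \cite{al,zsb}, and \cite{kmz} localizes this idea with a kernel. The proof in \cite{kmz} is the only one we know for that estimator. Jesson et al.\ \cite{jesson} prove an analogue for a model-based estimator. They build on the monotone-weight lemma of \cite{kmz} and assume that the fitted outcome density converges. Tudball et al.\ \cite{tudball} prove consistency of unconditional bounds for data with finite support. Dorn and Guo \cite{dg} show that bounds of this kind can be tightened, and \cite{blearner} estimates the tighter bounds on CATE.

\medskip\noindent\textbf{Fractional programs and expectiles.} Subtracting the optimal value times the denominator from the numerator is a classical device of Jagannathan \cite{jag} and Dinkelbach \cite{dink}. Semenova et al.\ \cite{skk} use it to turn bounds on principal-stratum effects into a scalar moment equation whose slope is bounded away from zero. In our setting it says that the population bound is an expectile \cite{np}, in agreement with the dual representation of expectiles in \cite{bellini}. The closest work in causal inference is that of Yadlowsky et al.\ \cite[Lemma~2.2]{yad}. They characterize CATE bounds in Rosenbaum's model by an estimating function of the same form as our $\psi$, and then analyze a sieve estimator. The population identity in Proposition~\ref{prop:main} is therefore known, although we prove it again.

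\medskip\noindent\textbf{Estimating equations and local averages.} The root of a monotone estimating equation is usually shown to be consistent by checking signs on both sides of the target \cite[Lemma~5.10]{vdv}. Our inequality is a shortcut in the same spirit. It evaluates one sum at the target itself, and there is no need to show that the estimator is a root or that roots are unique. The remaining steps are standard for kernel regression, and the conditions in Proposition~\ref{prop:design} are pointwise versions of those of Stone \cite{stone}. What we add is the observation that these elementary ideas suffice for the theorem of \cite{kmz}.

\section{Problem Set-up}

We observe i.i.d.\ copies $(X_i,T_i,Y_i)$, $i=1,\dots,n$, of covariates $X\in\mathcal X\subseteq\mathbb R^d$, a treatment $T\in\{0,1\}$, and an outcome $Y=Y(T)\in\mathcal Y\subseteq\mathbb R$. Here $Y(0),Y(1)$ are the potential outcomes, and the CATE is $\tau(x)=\E[Y(1)-Y(0)\mid X=x]$. We reserve $x$ for the point of estimation and write $z$ for a generic covariate value. The nominal and complete propensities are
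\[
e_t(z)=\pr(T=t\mid X=z),\qquad e_t(z,y)=\pr(T=t\mid X=z,Y(t)=y).
\]

\begin{definition}[Marginal sensitivity model \cite{tan}]
For $\Gamma\ge1$, put
\[
\alpha_t(z)=1+\Gamma^{-1}\bigl(1/e_t(z)-1\bigr),\qquad
\beta_t(z)=1+\Gamma\bigl(1/e_t(z)-1\bigr).
\]
The model requires $\alpha_t(z)\le 1/e_t(z,y)\le\beta_t(z)$ for all $t,z,y$.
\end{definition}

We fix $\Gamma$ and omit it from the notation. If $e_t\ge\delta>0$, then
\begin{equation}\label{eq:box}
1\le\alpha_t\le\beta_t\le B:=\Gamma/\delta .
\end{equation}

\section{The Interval Estimator for CATE}

\subsection{Population estimands}

Let $f_t(\cdot\mid z)$ be the density of the measure $\pr(T=t,Y\in\cdot\mid X=z)$, so that $\int f_t(y\mid z)\,dy=e_t(z)$. For a positive weight function $w$, set
\[
\mu_t(w;x)=\frac{\int y\,w(y)f_t(y\mid x)\,dy}{\int w(y)f_t(y\mid x)\,dy}.
\]
The unknown weight $w(y)=1/e_t(x,y)$ gives $\E[Y(t)\mid X=x]$.

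\begin{definition}[Population bounds \cite{kmz}]\label{def:pop}
Call a measurable $w$ admissible if $\alpha_t(x)\le w\le\beta_t(x)$. Let $\overline\mu_t(x)$ and $\underline\mu_t(x)$ be the supremum and infimum of $\mu_t(w;x)$ over admissible $w$, and let
\[
\overline\tau(x)=\overline\mu_1(x)-\underline\mu_0(x),\qquad
\underline\tau(x)=\underline\mu_1(x)-\overline\mu_0(x).
\]
\end{definition}

\subsection{The functional interval estimator}

Take a univariate kernel $K$, its product $\bK(u)=\prod_{j=1}^dK(u_j)$, and a bandwidth $h=h_n$. For a given arm $t$, write
\[
k_i=\ind(T_i=t)\,\bK\Bigl(\frac{X_i-x}{h}\Bigr),\qquad
D=\sum_{i=1}^nk_i,\qquad
\hat\mu_t(W;x)=\frac{\sum_ik_iW_iY_i}{\sum_ik_iW_i}.
\]
Call $W\in\mathbb R^n$ admissible if $\alpha_t(X_i)\le W_i\le\beta_t(X_i)$ for all $i$. As in \cite{kmz}, the nominal propensity is known. The estimators $\hat{\overline\mu}_t(x)$ and $\hat{\underline\mu}_t(x)$ are the supremum and infimum of $\hat\mu_t(W;x)$ over admissible $W$. We set both to zero if all $k_i$ vanish. Finally,
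\[
\hat{\overline\tau}(x)=\hat{\overline\mu}_1(x)-\hat{\underline\mu}_0(x),\qquad
\hat{\underline\tau}(x)=\hat{\underline\mu}_1(x)-\hat{\overline\mu}_0(x).
\]

\subsection{Bounding the error of the interval estimator}

Fix $t$ and $x$, let $\theta=\overline\mu_t(x)$, and define the largest weighted residual
\[
\psi(z,y)=\max_{\alpha_t(z)\le w\le\beta_t(z)}w\,(y-\theta)
=\beta_t(z)(y-\theta)_+-\alpha_t(z)(\theta-y)_+ .
\]
This function does not depend on the sample. Put
\[
g(z)=\int\psi(z,y)f_t(y\mid z)\,dy,\qquad
N=\sum_{i=1}^nk_i\,\psi(X_i,Y_i).
\]

\begin{proposition}\label{prop:main}
Suppose that $K\ge0$, $\mathcal Y$ is bounded, and $e_t\ge\delta>0$. Then $g(x)=0$ and, whenever $D>0$,
\[
\bigl|\hat{\overline\mu}_t(x)-\overline\mu_t(x)\bigr|\le |N|/D .
\]
\end{proposition}

The ratio $N/D$ is the ordinary kernel regression of $\psi(X,Y)$ on $X$ in arm $t$. The quantity it estimates is $g(x)/e_t(x)=0$.

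\subsection{Consistency guarantees}

\begin{theorem}\label{thm:main}
Fix $x\in\mathcal X$. Suppose that, for $t\in\{0,1\}$,
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $K$ is bounded and nonnegative, with $0<\int K<\infty$;
\item $h\to0$ and $nh^d\to\infty$ as $n\to\infty$;
\item $\mathcal Y\subseteq[-M,M]$ for some $M<\infty$;
\item $e_t(\cdot)$ and, for each $y$, $f_t(y\mid\cdot)$ are continuous at $x$;
\item $e_t\ge\delta$ on $\mathcal X$ for some $\delta>0$;
\item $X$ has a bounded density $p$, and $\liminf_n\int\bK(u)p(x+hu)\,du>0$.
\end{enumerate}
Then, in both arms,
\[
\hat{\overline\mu}_t(x)\pto\overline\mu_t(x),\qquad
\hat{\underline\mu}_t(x)\pto\underline\mu_t(x),
\]
and hence $\hat{\overline\tau}(x)\pto\overline\tau(x)$ and $\hat{\underline\tau}(x)\pto\underline\tau(x)$.
\end{theorem}

This is the conclusion of \cite[Theorem~1]{kmz}. That theorem assumes $nh^{2d}\to\infty$ in (ii) and two bounded continuous derivatives in (iv). In (v) it bounds $e_t(z,y)$ away from $0$ and $1$, which implies our condition by averaging over $Y(t)$. It also imposes two moment conditions on $K$, which we do not need.

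The positivity in (i) and the design condition (vi) are not listed in \cite{kmz}, but conditions of this kind are used there. Their Lemma~2 needs $K\ge0$, their proof of Theorem~1 normalizes $\int K$ to one, and its Step~1.2 integrates the covariate against Lebesgue measure around $x$. Condition (vi) holds, for example, if $p$ is bounded, and is continuous and positive at $x$. Section~\ref{sec:assumptions} shows that our argument also covers every other design under which the theorem is true.

The smoothness and moment conditions that we dropped give a rate.

\begin{corollary}\label{cor:rate}
Suppose in addition that $x$ is interior to $\mathcal X$, that $p(z)-p(x)=O(|z-x|)$, and that $\int uK(u)\,du=0$ and $\int u^2K(u)\,du<\infty$. Suppose also that $e_t$ and $f_t(y\mid\cdot)$ are twice continuously differentiable, with first and second derivatives bounded uniformly in $y$. Then all errors in Theorem~\ref{thm:main} are $O_{\mathrm p}\bigl(h^2+(nh^d)^{-1/2}\bigr)$.
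\end{corollary}

\subsection{Personalized decisions and minimax regret}

Regard outcomes as losses, and let $\pi_0:\mathcal X\to\{0,1\}$ be a default policy. The worst-case regret of a policy $\pi:\mathcal X\to\{0,1\}$ is
\[
\overline R(\pi)=\sup_{\underline\tau\le\tau'\le\overline\tau}\int\bigl(\pi(z)-\pi_0(z)\bigr)\tau'(z)\,p(z)\,dz .
\]
The plug-in policy of \cite{kmz} takes $\hat\pi(z)=1$ if $\hat{\overline\tau}(z)\le0$, takes $\hat\pi(z)=\pi_0(z)$ if $\hat{\underline\tau}(z)<0<\hat{\overline\tau}(z)$, and takes $\hat\pi(z)=0$ otherwise. Their Theorem~2 carries over to our assumptions.

\begin{theorem}\label{thm:policy}
If (i)--(v) hold at every $x\in\mathcal X$ and $X$ has a bounded density, then $\overline R(\hat\pi)\pto\min_\pi\overline R(\pi)$.
\end{theorem}

\subsection{Extension: the partial conditional average treatment effect}

Split the covariates as $X=(X_S,V)$ and condition only on $X_S=s$, which gives the partial CATE (PCATE). Let $f_t(y,v\mid s)$ be the density of $\pr(T=t,(Y,V)\in\cdot\mid X_S=s)$. The population bounds are defined as before, with integrals over $(y,v)$ and weights $w(y,v)\in[\alpha_t(s,v),\beta_t(s,v)]$. The estimators keep the same admissible vectors $W$ and use only $X_S$ in the kernel.

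\begin{corollary}\label{cor:pcate}
Assume (i), (iii), and (v). Assume (ii) and (vi) with $|S|,X_S,s$ in place of $d,X,x$. If $e_t(\cdot,v)$ and $f_t(y,v\mid\cdot)$ are continuous at $s$ for all $y,v$, then the conclusions of Theorem~\ref{thm:main} hold for the PCATE bounds at $s$.
\end{corollary}

\subsection{Considerations on the assumptions}\label{sec:assumptions}

\textbf{The covariate distribution.} Some condition like (vi) is needed, since otherwise there may be no data near $x$. We can state the exact requirement. Let $\omega_i=k_i/D$ if $D>0$ and $\omega_i=0$ otherwise, and let $\varphi(z)=|z-x|^2/(1+|z-x|^2)$.

\begin{proposition}\label{prop:design}
Fix $t$, $x$, a kernel $K\ge0$, the bandwidths, and any law of $(X,T)$ for which $e_t\ge\delta>0$ and $e_t$ is continuous at $x$. Consider the condition
\begin{equation}\label{eq:design}
\pr(D>0)\to1,\qquad \sum_i\omega_i^2\pto0,\qquad \sum_i\omega_i\varphi(X_i)\pto0 .
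\end{equation}
If it holds, then $\hat{\overline\mu}_t(x)$ and $\hat{\underline\mu}_t(x)$ are consistent for every $\Gamma\ge1$ and every outcome law satisfying (iii) and (iv). If it fails, then they are inconsistent for $\Gamma=1$ and some bounded, unconfounded outcome whose density given $(X,T)$ is smooth with bounded derivatives.
\end{proposition}

\noindent\textbf{The sign of the kernel.} The theorem is false for general signed kernels, even under the other assumptions of \cite{kmz}. Appendix~\ref{app:assumptions} gives an example.

\medskip\noindent\textbf{The meaning of sharpness.} In \cite{kmz}, convergence to the bounds of Definition~\ref{def:pop} is called sharpness. That convergence is what their theorem states and what we prove. The true weights also satisfy $\int w(y)f_t(y\mid x)\,dy=1$. Definition~\ref{def:pop} omits this constraint, and imposing it can narrow the interval \cite{dg}. We therefore do not claim that these bounds are the narrowest that the sensitivity model allows.

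\section{Conclusion}

Once the outcomes are centered at the population bound, the error of the adversarially weighted estimator is controlled by one ordinary kernel regression. Its consistency then follows from two moments, under the usual bandwidth condition for kernel regression. The same reduction gives a convergence rate and the guarantees for decision rules and partial effects.

\newpage
\appendix

\section{Consistency of the CATE bounds estimators}\label{app:main}

\begin{proof}[Proof for Proposition~\ref{prop:main}]
For an admissible function $w$,
\[
\mu_t(w;x)-\theta=\frac{\int w(y)(y-\theta)f_t(y\mid x)\,dy}{\int w(y)f_t(y\mid x)\,dy}.
\]
The numerator is at most $g(x)$, with equality when $w=\beta_t(x)$ on $\{y>\theta\}$ and $w=\alpha_t(x)$ elsewhere. The denominator lies in $(0,B]$ by \eqref{eq:box}. If $g(x)>0$, one of these ratios would be positive. If $g(x)<0$, all of them would be at most $g(x)/B<0$. Their supremum is $0$ by the definition of $\theta$, so $g(x)=0$.

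Likewise, for an admissible vector $W$,
\[
\hat\mu_t(W;x)-\theta=\frac{\sum_ik_iW_i(Y_i-\theta)}{\sum_ik_iW_i}.
\]
Since $k_i\ge0$, the numerator is at most $N$, with equality for some admissible $W$. Since $W_i\ge1$, the denominator is at least $D$. So all of these ratios are at most $|N|/D$, and one of them is at least $-|N|/D$. Their supremum is $\hat{\overline\mu}_t(x)-\theta$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:main}]
Replacing $Y$ by $-Y$ turns lower bounds into negatives of upper bounds, and the bounds on $\tau$ are differences of bounds on $\mu_t$. It is therefore enough to treat $\hat{\overline\mu}_t(x)$. Since $|\theta|\le M$, both $|\psi|$ and $|g|$ are at most $2MB$.

\smallskip\noindent\textbf{Step 1}: $g(z)\to0$ as $z\to x$. Because $g(x)=0$,
\[
|g(z)|\le 2M\bigl(|\alpha_t(z)-\alpha_t(x)|+|\beta_t(z)-\beta_t(x)|\bigr)
+2MB\int|f_t(y\mid z)-f_t(y\mid x)|\,dy .
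\]
The first term tends to zero by (iv) and (v). For the second, as in Scheff\'e's lemma \cite{scheffe},
\begin{equation}\label{eq:scheffe}
\int|f_t(y\mid z)-f_t(y\mid x)|\,dy
=e_t(z)-e_t(x)+2\int\bigl(f_t(y\mid x)-f_t(y\mid z)\bigr)_+dy\to0
\end{equation}
by (iv) and dominated convergence, with dominating function $f_t(\cdot\mid x)$.

\smallskip\noindent\textbf{Step 2}: $N/D\pto0$. Extend $g$ and $p$ by zero outside $\mathcal X$, and substitute $z=x+hu$. By Step~1, the boundedness of $g$ and $p$, and dominated convergence,
\[
\frac{\E N}{nh^d}=\int\bK(u)\,g(x+hu)\,p(x+hu)\,du\to0 .
\]
By (v) and (vi), there is a $c>0$ such that, for large $n$,
\[
\frac{\E D}{nh^d}\ge\delta\int\bK(u)\,p(x+hu)\,du\ge2c .
\]
Both $N$ and $D$ are sums of i.i.d.\ terms, $\psi$ is bounded, and $\E k_1^2\le h^d\|p\|_\infty\int\bK^2=O(h^d)$. Hence $N/(nh^d)$ and $D/(nh^d)$ have variance $O(1/(nh^d))$, which tends to zero. Chebyshev's inequality gives $N/(nh^d)\pto0$ and $\pr(D\ge c\,nh^d)\to1$. Proposition~\ref{prop:main} completes the proof.
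\end{proof}

\section{Convergence rate}

\begin{proof}[Proof for Corollary~\ref{cor:rate}]
Given the variance bound in Step~2, it suffices to show that $\E N/(nh^d)=O(h^2)$. We have
\[
g(z)=\beta_t(z)\int_{-M}^M(y-\theta)_+f_t(y\mid z)\,dy
-\alpha_t(z)\int_{-M}^M(\theta-y)_+f_t(y\mid z)\,dy .
\]
Expand $\alpha_t$, $\beta_t$, and $f_t(y\mid\cdot)$ to first order at $x$. The remainders are quadratic, uniformly in $y$. Since $g(x)=0$, we get $g(x+v)=a^\top v+O(|v|^2)$ for some vector $a$. Thus
\[
g(x+v)\,p(x+v)=p(x)\,a^\top v+O(|v|^2)
\]
for small $v$, and then for all $v$ because $gp$ is bounded. Put $v=hu$ and integrate against $\bK$, using $\int u\bK(u)\,du=0$ and $\int|u|^2\bK(u)\,du<\infty$.
\end{proof}

\section{Policy Learning}

\begin{proof}[Proof for Theorem~\ref{thm:policy}]
For $a\in\{0,1\}$, let
\[
\ell(a,z)=\max\bigl\{(a-\pi_0(z))\underline\tau(z),\ (a-\pi_0(z))\overline\tau(z)\bigr\},
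\]
so that $\overline R(\pi)=\int\ell(\pi(z),z)p(z)\,dz$. Define $\hat\ell$ in the same way from the estimated endpoints. Then $|\hat\ell(a,z)-\ell(a,z)|\le\Delta(z)$, where $\Delta(z)\le4M$ is the larger of the two absolute endpoint errors. In each of the three cases that define it, $\hat\pi(z)$ minimizes $\hat\ell(\cdot,z)$. Hence
\[
0\le\overline R(\hat\pi)-\min_\pi\overline R(\pi)\le2\int\Delta(z)\,p(z)\,dz .
\]
Since $\bK$ is bounded, at a Lebesgue point $z$ of $p$ we have $\int_{|u|\le r}\bK(u)p(z+hu)\,du\to p(z)\int_{|u|\le r}\bK$ for every $r$. Taking $r$ large shows that (vi) holds at almost every $z$ with $p(z)>0$. At these points Theorem~\ref{thm:main} gives $\E\Delta(z)\to0$. By Fubini's theorem and dominated convergence, the right side of the last display tends to zero in mean.
\end{proof}

\section{PCATE sensitivity bounds}

\begin{proof}[Proof for Corollary~\ref{cor:pcate}]
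Define $\psi$ with $\theta=\overline\mu_t(s)$, and let
\[
g(s')=\iint\psi((s',v),y)\,f_t(y,v\mid s')\,dy\,dv .
\]
The proof of Proposition~\ref{prop:main} applies with integrals over $(y,v)$, and Step~2 applies with $X_S$ in place of $X$. For Step~1, note that $q_{s'}(y,v)=f_t(y,v\mid s')/e_t(s',v)$ is a probability density. As $s'\to s$ it converges to $q_s$ pointwise, and hence in $L^1$ by the argument in \eqref{eq:scheffe}. Now $g(s')$ is the integral against $q_{s'}$ of $e_t(s',v)\psi((s',v),y)$, which is uniformly bounded and converges pointwise as $s'\to s$. So $g(s')\to g(s)=0$.
\end{proof}

\section{The design and the sign of the kernel}\label{app:assumptions}

\begin{proof}[Proof for Proposition~\ref{prop:design}]
Suppose that \eqref{eq:design} holds. Step~1 in Appendix~\ref{app:main} used only (iii)--(v). So for each $\varepsilon>0$ there is a $C_\varepsilon$ with $|g/e_t|\le\varepsilon+C_\varepsilon\varphi$. Conditionally on all the $(X_i,T_i)$, the variables $\psi(X_i,Y_i)$ are independent, and have mean $g(X_i)/e_t(X_i)$ when $T_i=t$. Therefore
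\[
\E\Bigl[\Bigl(\sum_i\omega_i\psi(X_i,Y_i)\Bigr)^2\Bigr]
\le\E\Bigl[\Bigl(\varepsilon+C_\varepsilon\sum_i\omega_i\varphi(X_i)\Bigr)^2\Bigr]
+(2MB)^2\,\E\sum_i\omega_i^2 .
\]
Both sums on the right lie in $[0,1]$, so the right side tends to $\varepsilon^2$. As $\varepsilon$ is arbitrary and $\pr(D>0)\to1$, Proposition~\ref{prop:main} gives consistency of the upper bound. The lower bound follows by changing the sign of $Y$.

Conversely, take $\Gamma=1$ and $Y(0)=Y(1)=1+\varphi(X)+U$, where $U$ is independent of $(X,T)$ and has mean zero and a smooth, compactly supported density. Both population bounds at $x$ equal $1$. The estimation error is $-1$ if $D=0$. Otherwise it is $\sum_i\nu_i(\varphi(X_i)+U_i)$, where
\[
\nu_i=\frac{k_i/e_t(X_i)}{\sum_jk_j/e_t(X_j)}\ge\delta\omega_i .
\]
The mean squared error is thus at least
\[
\pr(D=0)+\delta^2\,\E\Bigl[\Bigl(\sum_i\omega_i\varphi(X_i)\Bigr)^2+\operatorname{Var}(U)\sum_i\omega_i^2\Bigr].
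\]
The error is bounded, so consistency forces this quantity to zero, which gives \eqref{eq:design}.
\end{proof}

\noindent\textbf{A signed kernel.} Let $X$ and $Y(0)=Y(1)$ be uniform on $[-1,1]$ and let $T$ be a fair coin, with the three independent. Take $x=0$ and $\Gamma=2$, so that $\alpha_t=3/2$ and $\beta_t=3$. The population identity $g(x)=0$ reads $2(1-\theta)^2=(1+\theta)^2$, so $\overline\mu_t(0)=3-2\sqrt2<0.18$.

The kernel $K(u)=\ind(|u|\le1)-\frac14\ind(1<|u|\le2)$ is bounded, symmetric, and compactly supported, with $\int K=3/2$ and $\int|K|=5/2$. Choose $W_i=3$ if $k_iY_i>0$ and $W_i=3/2$ otherwise. Given $k_i\ne0$, the conditional mean of $W_i$ is $9/4$ and that of $W_iY_i$ is $\frac38\operatorname{sign}(k_i)$. If $h\to0$ and $nh\to\infty$, Chebyshev's inequality gives, as in Step~2,
\[
\hat{\overline\mu}_t(0)\ \ge\ \hat\mu_t(W;0)\ \pto\ \frac{\frac38\int|K|}{\frac94\int K}=\frac5{18}>0.27 .
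\]
So $\hat{\overline\mu}_t(0)$ does not converge in probability to $\overline\mu_t(0)$.

\end{document}
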